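# Estimating super-diagonal structure in high dimensional covariance matrices when the ordering is unknown

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C12, C13, C14

*Keywords:* Bandable covariance; High dimensionality; Minimax rate; Seriation; Unknown permutation

**Abstract.** Inference along the super-diagonals of a covariance matrix benefits from a large dimension $p$ when the variables are correctly ordered. We determine how much of the benefit survives if the ordering is unknown. The data are $n$ Gaussian vectors with unit variances, and $\log p=o(n)$. In a hidden ordering, the correlations $\rho_q$ depend only on the lag and are of size $\sqrt{\log p/n}$. They are nonnegative, nonincreasing and geometrically bounded, with $\rho_1$ strictly the largest. Up to arbitrarily small powers of $p$, the local minimax rate for $\rho_1$ is $(np^{\kappa})^{-1/2}$, and no lag can be estimated faster. The exponent $\kappa\in(0,1]$ is explicit, and the rate is attained adaptively without ordering the variables. We have $\kappa=1$ exactly when $n\sum_q\rho_q^2\ge2\log p$, and every fixed lag is then estimable at this rate. Below the threshold, no procedure places a positive fraction of the variables next to their true neighbors, and adding variables can reduce the attainable accuracy.

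## 1. Introduction

Many methods for a large covariance matrix $\Sigma=(\sigma_{i,j})_{p\times p}$ presume that dependence weakens away from the main diagonal. Examples are the estimators of Bickel and Levina (2008) and Cai et al. (2010), and the bandedness test of Qiu and Chen (2012). He and Chen (2016) studied the individual super-diagonals through $D_q=\sum_{l=1}^{p-q}\sigma_{l,l+q}^2$. Since a super-diagonal pools about $p$ entries, dimension works in their favor, and they estimated parametric models at the rate $(np)^{-1/2}$. Their theory takes the ordering as given. Their application, however, concerns stocks, which were first arranged by the algorithm of Friendly (2002). This raises the question of what can be learned about the super-diagonals when no ordering is supplied.

Most work on unknown orderings seeks to recover the ordering or the rearranged matrix; see Wagaman and Levina (2009), Cai and Ma (2022), Berenfeld et al. (2024) and Even et al. (2025). Ding et al. (2021) found recovery thresholds for a hidden band with independent entries and a common signal distribution. The threshold $n\sum_q\rho_q^2=2\log p$ below is the analogue of their threshold for almost exact recovery. Closer to our aim is the broken sample problem of DeGroot and Goel (1980), in which a correlation must be estimated after the pairing of observations is lost. Bai and Hsing (2005) gave conditions under which consistency is impossible there, and Jiao et al. (2025) obtained detection thresholds in growing dimension. These results do not give the accuracy with which a dependence parameter can be estimated.

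We find this accuracy, up to arbitrarily small powers of $p$, for the first super-diagonal of a stationary Gaussian model with monotone correlations of size $\sqrt{\log p/n}$. In the rate $(np)^{-1/2}$, the dimension $p$ is replaced by $p^\kappa$, where

$$
\kappa=\sup_{m\ge2}\ \min_{0\le s\le1}\Big\{1-s(m-1)+\frac{s(1+s)}{2}\,\frac{n}{\log p}\sum_{q<m}(m-q)\rho_q^2\Big\}.
$$

The lower bound holds for every lag and every regular parametric submodel. The upper bound requires no parametric model. It also holds at lag $q$ whenever the supremum is unchanged by requiring $m>q$.

The lower bound must compare two nearby mixtures over $p!$ orderings, both of which are far from independence. A second moment calculation against independence does not do this directly. We attach an auxiliary Gaussian variable to each coordinate and bound the total variation distance by the distance between the parameters times the square root of a relative entropy. That entropy is controlled by a truncated second moment, in the tradition of Ingster (1997) and of work on planted subgraphs (Mossel et al., 2023). The minimization over $s$ has the same form as in soft covering exponents (Parizi et al., 2017). For the upper bound we use U-statistics over tuples of *variables*, together with an annihilating filter as in Prony's method (see Vetterli et al., 2002).

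Section 2 gives the model and Section 3 the main theorems. The estimator is constructed in Section 4. Section 5 treats parametric structures, and Section 6 records what remains open. Proofs are in the Appendix.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and let $x_l=(X_{1,l},\dots,X_{n,l})^T$ collect the observations at site $l$. We observe $x_{\pi(1)},\dots,x_{\pi(p)}$ for an unknown permutation $\pi$. Write $L=\log p$ and $\tau=(L/n)^{1/2}$. The following assumptions are in force throughout.

**A1** $\sigma_{i,i}=1$, and $\sigma_{i,j}=\rho_{|i-j|}=\tau g_{|i-j|}$ for $i\ne j$.

**A2** For fixed constants $a\in(0,1)$, $c_0>0$ and $C_0>c_0/a$, the profile $g=(g_q)_{q\ge1}$ belongs to
$$
\mathcal G=\{g:\ g_1-c_0\ge g_2\ge g_3\ge\dots\ge0,\ \ g_q\le C_0a^q\text{ for all }q\}.
$$

**A3** $p\to\infty$ and $\log p=o(n)$.

The set $\mathcal G$ is convex and compact in $\ell_1$, and neighborhoods are taken within $\mathcal G$. For suitable constants, it contains profiles of exponential, Gaussian and spherical shape. Since $\tau\to0$, the matrix $\Sigma$ is eventually positive definite. The scale $\tau$ is that of the largest spurious sample correlation, so it is the scale at which the ordering is in doubt.

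Under A1, $D_q=(p-q)\tau^2g_q^2$. If $g_q>0$, a small error in $g_q$ corresponds to a relative error of the same order in $D_q$. With a known ordering, $g_q$ is estimable at the rate $(p\log p)^{-1/2}$.

Let $P_{g,\pi}$ be the law of the data and $\bar P_g$ its average over all $\pi$. Define

$$
\beta=\sum_{q\ge1}g_q^2,\qquad \mathcal E_m=\sum_{q<m}(m-q)g_q^2,\qquad F_m(s)=1-s(m-1)+\tfrac12s(1+s)\mathcal E_m .
$$

Let $s_m$ minimize $F_m$ on $[0,1]$. Put $\kappa_m(g)=F_m(s_m)$ and $\kappa(g)=\sup_{m\ge2}\kappa_m(g)$. Explicitly,

$$
\kappa_m=\begin{cases}2-m+\mathcal E_m,&\mathcal E_m\le\frac23(m-1),\\[2pt] 1-\dfrac{\{2(m-1)-\mathcal E_m\}^2}{8\mathcal E_m},&\frac23(m-1)\le\mathcal E_m\le2(m-1),\\[6pt]1,&\mathcal E_m\ge2(m-1).\end{cases}\tag{2.1}
$$

Finally, let $\mathcal G_q=\{g\in\mathcal G:\kappa(g)=\sup_{m>q}\kappa_m(g)\}$, so that $\mathcal G_1=\mathcal G$.

**Proposition 1.** *The function $\kappa$ is continuous on $\mathcal G$ and takes values in $(0,1]$. It equals $1$ if and only if $\beta\ge2$, and it equals $g_1^2$ if $\beta\le1/2$. Each $\mathcal G_q$ is compact and contains every profile in $\mathcal G$ with $\beta\ge2$.*

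## 3. Asymptotic results

We first give the limit on what any test or estimator can do.

**Theorem 1.** *Under A1–A3, for every $g\in\mathcal G$ and $\varepsilon>0$,*
$$
\sup\big\{\mathrm{TV}(\bar P_g,\bar P_{g'}):\ g'\in\mathcal G,\ \|g'-g\|_1\le p^{-\kappa(g)/2-\varepsilon}\big\}\to0 .
$$
*Consequently, for every $q\ge1$ and every neighborhood $\mathcal U$ of $g$,*
$$
\liminf_{p\to\infty}\ \inf_{\hat g_q}\ \sup_{g'\in\mathcal U,\,\pi}P_{g',\pi}\big(|\hat g_q-g'_q|\ge p^{-\kappa(g)/2-\varepsilon}\big)\ge\tfrac12 .
$$

The next theorem gives a matching upper bound on $\mathcal G_q$.

**Theorem 2.** *Under A1–A3, for every $q\ge1$ and $\varepsilon>0$ there are a permutation invariant estimator $\hat g_q$ and a neighborhood $\mathcal V$ of $\mathcal G_q$ such that*
$$
\sup_{g\in\mathcal V,\,\pi}P_{g,\pi}\big(|\hat g_q-g_q|>p^{-\kappa(g)/2+\varepsilon}\big)\to0 .
$$
*The estimator depends only on the data, $q$, $\varepsilon$ and the constants in A2.*

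Thus $\kappa(g)/2$ is the exact local minimax exponent for the first super-diagonal at every $g\in\mathcal G$. The theorems also give a dichotomy for all lags. If $\beta\ge2$, every fixed super-diagonal has the same exponent as under a known ordering. If $\beta<2$, every super-diagonal loses a power of $p$.

When $\beta<2$, the rate for $g_1$ is still polynomial in $p$, although almost none of the neighbors can be identified.

**Theorem 3.** *Suppose that A1–A3 hold, $g$ is fixed with $\beta<2$, and $\pi$ is uniform. Consider any data-based ordering of the variables. For every $\varepsilon>0$ and all large $p$, the expected number of its adjacent pairs whose true sites differ by at most $\log p$ is at most $p^{\{1+\kappa(g)\}/2+\varepsilon}$.*

Formula (2.1) has an informal reading. A run of $m$ consecutive variables with likelihood ratio $K$ against independence competes with about $p^{m-1}/K$ accidental look-alikes. The effective number of runs is therefore $p\,\mathrm E\min(1,K/p^{m-1})$, whose exponent is $\kappa_m$.

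Two consequences of the formula deserve mention. First, the best run length changes infinitely often as the signal approaches the threshold. Suppose that $g_2>0$ and scale $g$ so that $\beta\uparrow2$. At $\beta=2$ every $\kappa_m$ is below one while $\kappa=1$, so the maximizing $m$ diverges. Table 1 gives an example.

**Table 1.** Exponents from (2.1) for the exponential profile $g_q^2=\beta2^{-q}$.

| $\beta$ | 0.5 | 1 | 1.5 | 1.8 | 1.9 | 2 |
|---|---|---|---|---|---|---|
| $\kappa_2$ | 0.250 | 0.500 | 0.740 | 0.832 | 0.855 | 0.875 |
| $\kappa$ | 0.250 | 0.500 | 0.740 | 0.889 | 0.947 | 1 |
| Maximizing $m$ | 2 | 2 | 2 | 12 | 22 | not attained |

Second, a larger dimension can be harmful. Suppose that $\beta=2$ and $g_1<1$ at dimension $p$, so that the effective dimension $p^\kappa$ equals $p$. Keep $n$ and the correlations unchanged and extend the sequence to $p^4$ variables. The profile becomes $g/2$. By Proposition 1 the effective dimension falls to $p^{g_1^2}$.

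## 4. Estimation of the super-diagonals

We first construct an estimator near a given $g^0\in\mathcal G$, using a run length $m$ and a small constant $r>0$. For symmetric matrices write $\langle B,B'\rangle=\frac12\mathrm{tr}(BB')$ and $|B|^2=\langle B,B\rangle$. The standard normal law in any dimension is denoted by $\phi$.

For $z_1,\dots,z_m\in\mathbb R^n$, let $Y=\tau^{-1}\{(z_j^Tz_l/n)_{m\times m}-I\}$. If the $n$ observations on these variables have covariance $I+\tau B$, their density with respect to $\phi$ is

$$
K_B=c_B\exp\{L\langle M_B,Y\rangle\},\qquad M_B=B(I+\tau B)^{-1},\tag{4.1}
$$

where $\log c_B=\frac n2\{\tau\,\mathrm{tr}M_B-\log\det(I+\tau B)\}$.

Let $\psi$ be the Lebesgue density of $Y$ under $\phi$. For a bounded, compactly supported function $\chi$, put $h_\chi=\chi(Y)/\psi(Y)$. Then

$$
\int h_\chi K_B\,d\phi=\int\chi(Y)K_B(Y)\,dY.\tag{4.2}
$$

Let $N_{jl}$ be the symmetric matrix with $\langle M,N_{jl}\rangle=M_{jl}$ for all symmetric $M$. The shift $\mathsf S_{jl}\chi(Y)=\chi(Y-N_{jl}/L)$ multiplies (4.2) by $\exp\{(M_B)_{jl}\}$. A polynomial in these shifts can therefore suppress all tuples that are not runs.

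Put $\zeta=e^{-(m+1)/r}$, and choose $J\ge2$ such that $e^{g_q^0}-1<\zeta^2$ for $q>J$. With $d_0=2(J-1)$, define

$$
Q_0(z)=\prod_{q=2}^J(z-1)(z-e^{g_q^0}),\qquad Q=Q_0^{\lceil rL/d_0\rceil}.
$$

Let $G^0$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $g^0_{|j-l|}$. Set

$$
Y_0=\{1+s_m(g^0)\}G^0,\qquad \chi_0=\mathrm I\{|Y-Y_0|\le r\},\qquad \chi_1=\prod_{j=1}^{m-1}Q(\mathsf S_{j,j+1})\,\chi_0 .
$$

Let $\mathsf E_j$ integrate $z_j$ against $\phi$. The function $u_\chi=\prod_{j=1}^m(I-\mathsf E_j)h_\chi$ is the completely degenerate part of $h_\chi$ (Hoeffding, 1948). Define

$$
T(\chi)=\sum^{*}_{i_1,\dots,i_m}u_\chi(x_{i_1},\dots,x_{i_m}),\qquad \tilde M_{jl}=\log\frac{T(\mathsf S_{jl}\chi_1)}{T(\chi_1)},
$$

where the sum is over all ordered tuples of distinct indices. These statistics do not depend on $\pi$. For $q<m$, let $\tilde g_q$ be the $(1,1+q)$ entry of $\tilde M(I-\tau\tilde M)^{-1}$, or zero if this is undefined.

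**Proposition 2.** *Suppose that $\kappa_m(g^0)>0$, and that either $\mathcal E_m(g^0)\ge\frac23(m-1)$ or $\kappa_m(g^0)=\kappa(g^0)$. For every $\varepsilon>0$ there are $r>0$ and a neighborhood $\mathcal U$ of $g^0$ such that*
$$
\sup_{g\in\mathcal U,\,\pi}P_{g,\pi}\Big(\max_{q<m}|\tilde g_q-g_q|>p^{-\kappa_m(g^0)/2+\varepsilon}\Big)\to0 .
$$

The center $g^0$ is selected by a preliminary estimator of the whole profile.

**Proposition 3.** *For every $r'>0$ there is a permutation invariant estimator $\bar g\in\mathcal G$ with $\sup_{g\in\mathcal G,\pi}P_{g,\pi}(\|\bar g-g\|_1\ge r')\to0$.*

## 5. Parametric structures

Let $g=g(\boldsymbol\theta)\in\mathcal G$ for $\boldsymbol\theta$ in a compact set $\Theta$ of fixed dimension. We use two conditions.

**C1** $\|g(\boldsymbol\theta)-g(\boldsymbol\theta')\|_1\le C\|\boldsymbol\theta-\boldsymbol\theta'\|$ on $\Theta$.

**C2** For a fixed $N$, $\|\boldsymbol\theta-\boldsymbol\theta'\|\le C\max_{q\le N}|g_q(\boldsymbol\theta)-g_q(\boldsymbol\theta')|$ on $\Theta$.

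As He and Chen (2016) did for a known ordering, we fit the first few super-diagonals. Let $\hat{\boldsymbol\theta}$ minimize $\sum_{q\le N}\{\hat g_q-g_q(\boldsymbol\theta)\}^2$, where $\hat g_q$ is given by Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. Write $\kappa_{\boldsymbol\theta}=\kappa(g(\boldsymbol\theta))$.

**Corollary 1.** *Suppose that A1–A3 and C1 hold, and let $\varepsilon>0$.*

*(i) If $\|\boldsymbol\theta_p-\boldsymbol\theta_0\|\le p^{-\kappa_{\boldsymbol\theta_0}/2-\varepsilon}$, then for every test of $\boldsymbol\theta_0$ against $\boldsymbol\theta_p$ the two error probabilities, each maximized over $\pi$, sum to at least $1-o(1)$.*

*(ii) If C2 also holds, then $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le p^{-\kappa_{\boldsymbol\theta}/2+\varepsilon}$ with probability tending to one, uniformly over $\pi$ and over $\boldsymbol\theta$ with $g(\boldsymbol\theta)$ in a neighborhood of $\mathcal G_N$.*

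The exponential model $g_q=\theta_1e^{-q/\theta_2}$, on a compact subset of $(0,\infty)^2$, satisfies C1 and C2 with $N=2$. If either parameter is known, one may take $N=1$, and the corollary then gives the exact exponent throughout $\Theta$.

## 6. Discussion

For $g\notin\mathcal G_q$, Theorem 1 shows a polynomial loss at lag $q$, but we have not determined the exact exponent. The estimator uses Gaussianity and known variances, and it is designed to establish the rate rather than for routine computation. Correlations outside the scale in A1, the regime $n=O(\log p)$, and factors of order $p^{o(1)}$ are not treated.

## Appendix A. Technical details

Let $k=\lceil C_1L\rceil$, where $C_1\ge1$ is such that $a^k\le p^{-2}$. Between two models with the same ordering, the Kullback–Leibler divergence is at most

$$
Cn\|\Sigma-\Sigma'\|_F^2\le CpL\|g-g'\|_1^2 .\tag{A.1}
$$

Setting $g_q=0$ for $q>k$ therefore changes each law by $o(1/p)$ in total variation, uniformly on $\mathcal G$. We make this change in the law of the data throughout.

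Join two sites when their distance is at most $k$. The connected components of any set of sites then carry independent variables. By monotonicity of $g$, every set $A$ of $m$ sites satisfies

$$
\sum_{i<j,\ i,j\in A}g_{j-i}^2\le\mathcal E_m\le(m-1)\beta.\tag{A.2}
$$

For the lower bound we allow each site to carry $d\in\{1,2\}$ variables. Let $\Gamma$ have symmetric $d\times d$ blocks $\Gamma_{ij}=\Gamma(|i-j|)$, where

$$
\Gamma(q)=0\ \text{ for }q=0\text{ and }q>k,\qquad \sum_q\|\Gamma(q)\|_F\le C.\tag{A.3}
$$

Let $\Gamma_A$ be the principal submatrix on the sites $A$, and let $K_A$ be the density, with respect to $\phi$, of $n$ independent $N(0,I+\tau\Gamma_A)$ vectors. For a permutation $f$, put $\Gamma^f_{ij}=\Gamma_{f(i)f(j)}$. Let $K$ and $K^f$ be the densities on all $p$ sites for $\Gamma$ and $\Gamma^f$. Averaging over a uniform $f$ is denoted by $\mathrm E_f$.

**Lemma 1.** *Let a set $D$ of sites be partitioned into sets $A$, and let $|b_A|\le1$. If the $n$ observations on $D$ are independent $N(0,I+\tau B)$ with $\|B\|_{\rm op}\le C$, then*
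$$
\log\mathrm E\prod_AK_A^{b_A}=L\sum_A\Big\{b_A\langle\Gamma_A,B_A\rangle+\frac{b_A^2-b_A}2|\Gamma_A|^2\Big\}+O(L\tau|D|).
$$

**Proof.** Let $N$ be block diagonal with blocks $b_A\Gamma_A(I+\tau\Gamma_A)^{-1}$. The left side equals

$$
-\frac n2\sum_Ab_A\log\det(I+\tau\Gamma_A)-\frac n2\log\det\{I-\tau N(I+\tau B)\}.
$$

Expand to second order in $\tau$, using $\mathrm{tr}\,\Gamma_A=0$ and $n\tau^2=L$. All operator norms are bounded, so the remainder is $O(n\tau^3|D|)$. □

**Lemma 2.** *Let $W_{ij}=\|\Gamma_{ij}\|_F$, $Z_\ell=\mathrm{tr}\{(WW^f)^\ell\}$ and $\Xi(f)=L\sum_{\ell\ge2}\tau^{2\ell-2}Z_\ell$. For each fixed $b>0$, $\log\mathrm E_fe^{b\Xi}\le p^{o(1)}$.*

**Proof.** We first use the exposure argument of Broder and Shamir (1987). A term of $Z_\ell$ is specified by a starting site $i_0$ and nonzero shifts $a_1,b_1,\dots,a_\ell,b_\ell$ of size at most $k$. It contributes only if the walk
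$$
i_t=f^{-1}\{f(i_{t-1}+a_t)+b_t\}
$$
is defined and $i_\ell=i_0$.

Reveal $f$ and $f^{-1}$ as the walk requires them. Call an answer close if it is within $k$ of a point already met on the same side of $f$. Until a close answer occurs, each query is new, so its answer is uniform over at least $p-2\ell$ values. A return requires a close answer and hence has probability at most $C\ell^2k/p$. This bound is trivial for $\ell>p/4$. Summing the weights with (A.3) gives $\mathrm E_fZ_\ell\le C^\ell k$.

We next use a bounded size-bias coupling, as in Ghosh and Goldstein (2011). The variable $Z_\ell$ is a nonnegative combination of indicators, each prescribing at most $2\ell$ values of $f$. A uniform permutation can be turned into one conditioned on such an event by at most $2\ell$ transpositions. One transposition changes $W^f$ by a matrix of rank at most four, and so changes $Z_\ell$ by at most $8\ell\|W\|_{\rm op}^{2\ell}$. Enlarging $C$, we obtain for $y\ge0$

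$$
\frac{d}{dy}\mathrm E_fe^{yZ_\ell}\le(\mathrm E_fZ_\ell)\,e^{yC^\ell}\,\mathrm E_fe^{yZ_\ell},
\qquad\text{so}\qquad
\log\mathrm E_fe^{yZ_\ell}\le k\,yC^\ell e^{yC^\ell}.
$$

Put $y_\ell=2^{\ell-1}bL\tau^{2\ell-2}$. By convexity, $\mathrm E_fe^{b\Xi}\le\sum_{\ell\ge2}2^{1-\ell}\mathrm E_fe^{y_\ell Z_\ell}$. Since $\sup_{\ell\ge2}y_\ell C^\ell=O(L\tau^2)=o(L)$, the lemma follows. □

The *common graph* of $f$ joins $i\ne j$ when both $|i-j|\le k$ and $|f(i)-f(j)|\le k$. Let $\mathcal C(f)$ be the set of its components with at least two sites, and let $D(f)$ be their union.

Let $x$ have density $K$. Since $\mathrm E_fK^f$ is symmetric in the sites,
$$
H=\mathrm E\log\mathrm E_fK^f(x)
$$
is the relative entropy of the randomly permuted data with respect to $\phi$. Let $O$ be the mean of $|D(f)|$ when, given $x$, the permutation $f$ is drawn with probability proportional to $K^f(x)$.

**Lemma 3.** *Let $g\in\mathcal G$ have $\beta<2$, and let $\varepsilon>0$. There is $t_1>0$ such that, for all large $p$, every $\Gamma$ satisfying (A.3) and $\sum_q\big|\|\Gamma(q)\|_F-g_q\big|\le t_1$ has*
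$$
H+O\le p^{\kappa(g)+\varepsilon}.
$$

**Proof.** By (A.2), evaluating $F_m$ at a small fixed $s$ gives, for some $c>0$,

$$
\kappa_m\le1-c(m-1)\quad\text{for all }m\ge2.\tag{A.4}
$$

Also $s_m\ge\min(1,1/\beta-1/2)>0$. By (A.4) we can choose $t_0\in(0,1/2)$ with

$$
\kappa_m+8t_0m\le\kappa+\varepsilon/2\quad\text{for all }m\ge2.\tag{A.5}
$$

A given lag occurs fewer than $|A|$ times in a set $A$. Hence we can take $t_1$ so small that $|\Gamma_A|^2\le\mathcal E_{|A|}+t_0|A|$ for every $A$.

Define $w=\prod_A\max(1,K_A/p^{|A|-1})$, the product being over all connected sets of at least two sites. Two applications of Jensen's inequality give

$$
H+O\le\mathrm E\log\mathrm E_f\big\{e^{|D(f)|}K^f\big\}\le\mathrm E\log w+\log\mathrm E_f\Big\{e^{|D(f)|}\int\frac{KK^f}{w}\,d\phi\Big\}.\tag{A.6}
$$

*Step 1 (Cost of truncation).* There are at most $pk^{m-1}$ connected sets of size $m$. Use $\log\max(1,y)\le y^s/s$, and apply Lemma 1 with $B=\Gamma_A$ and $b_A=s_m$. For large $p$, (A.5) gives

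$$
\mathrm E\log w\le C\sum_{m\ge2}k^{m-1}p^{\kappa_m+2t_0m}\le p^{\kappa+\varepsilon/2}.
$$

*Step 2 (A fixed permutation).* Gaussian integration and the series for the log determinant yield

$$
\log\int KK^fd\phi=-\frac n2\log\det(I-\tau^2\Gamma\Gamma^f)\le L\sum_{A\in\mathcal C(f)}\langle\Gamma_A,\Gamma^f_A\rangle+\Xi(f).\tag{A.7}
$$

Under the probability measure proportional to $KK^f\phi$, the observations are independent and Gaussian with covariance
$$
\{(I+\tau\Gamma)^{-1}+(I+\tau\Gamma^f)^{-1}-I\}^{-1}=I+\tau(\Gamma+\Gamma^f)+O(\tau^2),
$$
where the error is in operator norm. Moreover,

$$
1/w\le\prod_{A\in\mathcal C(f)}(K_A/p^{|A|-1})^{s_{|A|}-1}.
$$

Apply Lemma 1 on $D(f)$ with $b_A=s_{|A|}-1$, and add (A.7). With $s=s_m$, a component $A$ of size $m$ contributes to the exponent of $p$ at most

$$
(1-s)(m-1)+s\langle\Gamma_A,\Gamma_A^f\rangle-\tfrac12s(1-s)|\Gamma_A|^2+O(\tau m).
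$$

Both $|\Gamma_A|$ and $|\Gamma_A^f|$ are at most $y_0=(\mathcal E_m+t_0m)^{1/2}$. The function $sy_0y-\frac12s(1-s)y^2$ is increasing on $[0,y_0]$, so the two middle terms total at most $\frac12s(1+s)y_0^2$. For large $p$ it follows that

$$
e^{|D(f)|}\int\frac{KK^f}w\,d\phi\le e^{\Xi(f)}\,\Pi(f),\qquad \Pi(f)=\prod_{A\in\mathcal C(f)}p^{\kappa_{|A|}+|A|-2+2t_0|A|}.
$$

*Step 3 (Averaging over permutations).* For a component $A$ of size $m$, the set $\{(i,f(i)):i\in A\}$ is connected in a graph on $\{1,\dots,p\}^2$ of degree at most $4k^2$. Walking around a spanning tree shows that there are at most $p^2(4k^2)^{2m}$ such sets. Prescribing $v$ values of $f$ has probability at most $(p-v)!/p!\le(e/p)^v$.

Sum over families of disjoint components, and use $\kappa_m\le1$ and (A.5). This gives

$$
\log\mathrm E_f\Pi^{1+t_0}\le\sum_{m\ge2}p^2(4k^2)^{2m}(e/p)^m\,p^{\kappa_m+m-2+4t_0m}\le p^{\kappa+\varepsilon/2}.
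$$

Hölder's inequality and Lemma 2 now bound the last term of (A.6) by $p^{\kappa+\varepsilon/2}+p^{o(1)}$. Together with Step 1, this proves the lemma. □

The last lemma concerns the original model. Let $u$ be a square integrable kernel of order $m$ with $\mathsf E_ju=0$ for all $j$. For a nonempty $S\subset\{1,\dots,m\}$ and distinct sites $\mathbf i_S$, put

$$
\Lambda(\mathbf i_S)=\sum\big\|\mathrm E\{u(x_{\mathbf i})\mid x_{\mathbf i_S}\}\big\|_2 .
$$

The sum is over completions $\mathbf i$ whose added sites are farther than $k$ from $\mathbf i_S$ and form no singleton component. For $|S|=m$ it has the single term $\|u(x_{\mathbf i})\|_2$.

**Lemma 4.** $\mathrm{Var}\{\sum^*_{\mathbf i}u(x_{\mathbf i})\}\le C_mk^m\sum_{S\ne\emptyset}\sum_{\mathbf i_S}\Lambda(\mathbf i_S)^2$.

**Proof.** For two tuples $\mathbf i$ and $\mathbf j$, consider the components of the union of their sites. Let $S$ and $S'$ index the entries of $\mathbf i$ and $\mathbf j$ lying in components that meet both tuples. The covariance is zero if there is no such component. Otherwise, by independence of the components, it equals the covariance of $\mathrm E\{u(x_{\mathbf i})\mid x_{\mathbf i_S}\}$ and $\mathrm E\{u(x_{\mathbf j})\mid x_{\mathbf j_{S'}}\}$. By degeneracy it vanishes if any other component is a singleton.

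The variance is therefore at most $\sum\Lambda(\mathbf i_S)\Lambda(\mathbf j_{S'})$, summed over pairs in which each site of either subtuple is within $2mk$ of the other subtuple. Each subtuple has at most $C_mk^m$ such partners. Now use $2yy'\le y^2+y'^2$. □

**Proof of Proposition 1.** We have $\kappa_2>0$ and $\kappa_m\le F_m(0)=1$, and each $\kappa_m$ is continuous. If $\beta<2$, then (A.4) holds locally uniformly. Thus $\sup_{m>q}\kappa_m$ is locally a finite maximum, so it is continuous and below one.

If $\beta\ge2$, then $\mathcal E_m\ge2(m-1)-C$ with $C=\sum_q(q-1)g_q^2$. Hence
$$
F_m(s)\ge1+s^2(m-1)-Cs\ge1-\frac{C^2}{4(m-1)},
$$
and $\kappa_m\to1$. At such a point the lower semicontinuous function $\sup_{m>q}\kappa_m$ takes its largest possible value, so it is continuous there too. The assertions about $\mathcal G_q$ follow.

If $\beta\le1/2$, then $\kappa_2=g_1^2$, while $\kappa_m\le F_m(1)\le(3-m)/2\le0$ for $m\ge3$. □

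**Proof of Theorem 1.** If $\beta\ge2$, the first assertion follows from (A.1). Let $\beta<2$ and write $g'=g+\delta v$ with $\|v\|_1=1$. For a small fixed $t>0$, $0\le\theta\le\delta$ and $1\le q\le k$, set

$$
\Gamma(q)=\begin{pmatrix}(g_q+\theta v_q)/(1-t)&tv_q\\ tv_q&0\end{pmatrix}.
$$

Then $\sum_q\big|\|\Gamma(q)\|_F-g_q\big|\le Ct+o(1)$. For $t$ small enough, Lemma 3 gives $H\le p^{\kappa+\varepsilon}$, uniformly in $\theta$ and $v$.

Draw $n$ observations with covariance $I+\tau\Gamma$ and permute the sites uniformly. Let $U,V\in\mathbb R^{np}$ collect the first and the second variables at the sites. If $Z$ is an independent standard normal vector, then $\sqrt{1-t}\,U+\sqrt t\,Z$ has law $\bar P_{g+\theta v}$.

For an event $\mathcal A$, put $\Phi(u)=P(\sqrt{1-t}\,u+\sqrt t\,Z\in\mathcal A)$. This function is smooth with bounded derivatives, and $\|\nabla\Phi\|\le t^{-1/2}$. Given the permutation,

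$$
\mathrm{Cov}(V,U)=t(1-t)\,\partial_\theta\mathrm{Var}(U).
$$

Apply the Gaussian interpolation formula and Gaussian integration by parts given the permutation, and then average over it. We obtain

$$
\partial_\theta\bar P_{g+\theta v}(\mathcal A)=\frac{\mathrm E\{V^T\nabla\Phi(U)\}}{2t(1-t)}=\frac{\mathrm E\{\mathrm E(V\mid U)^T\nabla\Phi(U)\}}{2t(1-t)}.\tag{A.8}
$$

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\phi$. The chain rule for relative entropy therefore gives $\mathrm E\|\mathrm E(V\mid U)\|^2\le2H$. Integrating (A.8),

$$
\mathrm{TV}(\bar P_g,\bar P_{g'})\le C_t\,\delta\,p^{(\kappa+\varepsilon)/2}\le C_t\,p^{-\varepsilon/2}\to0 .
$$

For the second assertion, choose $g^*\in\mathcal G$ with $g_q^*\ne g_q$, which is possible because $C_0a>c_0$. Put $g'=g+c\,p^{-\kappa/2-\varepsilon/2}(g^*-g)$ for a small $c>0$. Eventually $g'\in\mathcal U$ and $|g_q'-g_q|>2p^{-\kappa/2-\varepsilon}$. The first assertion, with $\varepsilon/2$, and the two-point testing bound complete the proof. □

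**Proof of Theorem 3.** Apply Lemma 3 with $d=1$ and $\Gamma(q)=g_q$ for $1\le q\le k$. Let $P_{ij}$ be the posterior probability that observed variables $i$ and $j$ have sites within distance $k$.

Given the data, the true ordering and a posterior draw are independent and identically distributed. Hence $\mathrm E\sum_{i<j}P_{ij}^2$ is the expected number of edges in their common graph, which is at most $kO$. By the Cauchy–Schwarz inequality, any $p-1$ pairs chosen from the data contain on average at most $(pkO)^{1/2}$ pairs within distance $k$. Since $\log p\le k=p^{o(1)}$, the theorem follows. □

**Proof of Proposition 2.** Write $y\lesssim y'$ if $y\le p^{Cr}y'$ for all large $p$, where $C$ depends on $m$ and $\mathcal G$ but not on $r$. The quantities $\mathcal E_b$, $\kappa_b$ and $s=s_m$ are evaluated at $g^0$. The neighborhood $\mathcal U$ has radius at most $r$ and will be reduced in Step 2.

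The functions $\chi_1$ and $\mathsf S_{jl}\chi_1$ are supported in $R=\{|Y-Y_0|\le2mr\}$. We also regard $R$ as a subset of $(\mathbb R^n)^m$.

*Step 1 (Size of the densities).* Expansion of (4.1) and of the Wishart density gives, uniformly for bounded $Y$ and bounded $B$ with zero diagonal,

$$
K_B=p^{\langle B,Y\rangle-|B|^2/2+o(1)},\qquad \psi(Y)=\psi(0)\,p^{-|Y|^2/2+o(1)}.\tag{A.9}
$$

Under $\phi$, $Y\to0$ in probability. Integration over the unit ball thus shows that $\psi(0)=p^{o(1)}$. Put

$$
\iota=\tfrac12(1+s)^2\mathcal E_m,\qquad \xi=(s+\tfrac12)\mathcal E_m,\qquad \omega=\xi-(m-1)=F_m'(s).
$$

Write $\omega_-=\min(\omega,0)$, $\omega_+=\max(\omega,0)$ and $\lambda=\omega_+/(m-1)$. Optimality of $s$ gives $s\omega=\omega_-$, so

$$
\kappa_m=1+\xi-\iota+\omega_-.\tag{A.10}
$$

Since $\xi\le\iota$ and $\kappa_m>0$, we have $\omega_-\ge-1$. We claim that

$$
(s+\tfrac12)\mathcal E_b\le(1+\lambda)(b-1)+\omega_-,\qquad2\le b\le m,\tag{A.11}
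$$

with equality at $b=m$. The ratio $\mathcal E_b/(b-1)$ is nondecreasing in $b$, which proves the claim when $\omega\ge0$. If $\omega<0$, then $s=1$ and $\mathcal E_b<\frac23(b-1)$ for $2\le b\le m$. The hypothesis gives $\kappa_b\le\kappa_m$, and so
$$
\tfrac32\mathcal E_b-(b-1)=\kappa_b-1+\tfrac12\mathcal E_b\le\kappa_m-1+\tfrac12\mathcal E_m=\omega .
$$
This proves (A.11).

For $V\subset\{1,\dots,m\}$, let $K_{\mathbf i_V}(z_V)$ be the density of the variables at the sites $\mathbf i_V$. It equals one if $|V|\le1$. Suppose that $|V|=b\ge2$. By (A.2), the correlation matrix at these sites is $I+\tau B$ with $|B|\le\mathcal E_b^{1/2}+Cr$, and the submatrix of $Y_0$ on $V$ has norm at most $(1+s)\mathcal E_b^{1/2}$. By (A.9), the Cauchy–Schwarz inequality and (A.11),

$$
\sup_RK_{\mathbf i_V}\lesssim p^{(s+1/2)\mathcal E_b}\le p^{(1+\lambda)(b-1)+\omega_-}.\tag{A.12}
$$

Let $I+\tau G$ be the true covariance of $m$ consecutive sites. Then $\inf_RK_G\gtrsim p^\xi$.

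*Step 2 (Means).* On the compact set $\{1\}\cup\{e^{g_q^0}:q\ge2\}$ we have $|Q_0|<(C\zeta)^{d_0}$. The same bound holds on a neighborhood of that set, where consequently $|Q|\lesssim p^{-m-1}$. Near $e^{g_1^0}$ every factor of $Q_0$ is at least $c_0/2$, so $Q\gtrsim1$ there. The sum of the absolute coefficients of $Q$ is $\lesssim1$, and so is $|Q|$ on any fixed bounded set.

For $\chi=\chi_1$ or $\chi=\mathsf S_{jl}\chi_1$,

$$
\mathrm E\,T(\chi)=\sum^*_{\mathbf i}\sum_V(-1)^{m-|V|}\int h_\chi K_{\mathbf i_V}\,d\phi .
$$

Each integral has the form (4.2), where $B$ has zero rows and columns outside $V$. There are $2(p-m+1)$ terms in which $|V|=m$ and $\mathbf i$ is an increasing or decreasing run. These have $B=G$.

In every other term, some entry $B_{j,j+1}$ belongs to $\{0,g_2,g_3,\dots\}$. Since $M_B=B+O(\tau)$, for $\mathcal U$ small enough the corresponding factor $Q(e^{(M_B)_{j,j+1}})$ is $\lesssim p^{-m-1}$ in absolute value. Also $\sup_RK_B\lesssim p^\xi$. These terms number at most $2^mp^m$, so their total is $\lesssim p^{\xi-1}$ in absolute value. For small $r$ we conclude that

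$$
\mathrm E\,T(\chi_1)=\mu\{1+O(p^{-1})\},\qquad \mathrm E\,T(\mathsf S_{jl}\chi_1)=\mu\{e^{(M_G)_{jl}}+O(p^{-1})\},\tag{A.13}
$$

where $\mu=2(p-m+1)\int\chi_1K_G\,dY\gtrsim p^{1+\xi}$.

*Step 3 (Variances).* By (A.9), $|h_\chi|\lesssim p^\iota\,\mathrm I_R$ and $\phi(R)\lesssim p^{-\iota}$. Let $\bar h_V=\int\mathrm I_R\,d\phi(z_{V^c})$, so that $0\le\bar h_V\le1$ and $|u_\chi|\lesssim p^\iota\sum_V\bar h_V$.

For nonempty $S$ and $V\subset S$, we claim that

$$
\sum_{\mathbf i_S}\sup_RK_{\mathbf i_V}\lesssim p^{(1+\lambda)|S|-\lambda},\tag{A.14}
$$

with an additional factor $p^{\omega_-}$ if the sum is restricted to tuples without singleton components. To see this, split the tuples according to their components, over which the density factorizes. A singleton contributes at most $p$. A component of size $b\ge2$ has at most $p^{1+o(1)}$ placements. By (A.12) and $\omega_-\ge-1$, it contributes $\lesssim p^{(1+\lambda)b-\lambda+\omega_-}$. Multiplying proves the claim.

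We now apply Lemma 4. For $|S|=m$, use $\mathrm E\bar h_V^2\le\mathrm E\bar h_V=\int_RK_{\mathbf i_V}d\phi$ and (A.14) to obtain

$$
\sum_{\mathbf i}\Lambda(\mathbf i)^2\lesssim p^{2\iota}\phi(R)\,p^{(1+\lambda)m-\lambda}\lesssim p^{\iota+m+\omega_+}.
$$

Let $1\le|S|=b<m$. For the completions appearing in $\Lambda(\mathbf i_S)$, independence gives
$$
\mathrm E(\bar h_V\mid x_{\mathbf i_S})\le\Big(\sup_RK_{\mathbf i_{V\setminus S}}\Big)\,\bar h_{V\cap S}.
$$
The restricted form of (A.14), applied to $S^c$, yields

$$
\Lambda(\mathbf i_S)\lesssim p^{\iota+(1+\lambda)(m-b)-\lambda+\omega_-}\sum_{V\subset S}\|\bar h_V(x_{\mathbf i_V})\|_2 .
$$

Integrate the inequality $\mathrm I_R\le K_G/\inf_RK_G$ over $z_{V^c}$, and note that $\bar h_V$ vanishes outside the projection of $R$. By (A.12), for $V\subset S$,
$$
\sup\bar h_V\lesssim p^{(1+\lambda)(b-1)-\xi}=p^{(1+\lambda)(b-m)-\omega_-}.
$$
Combining this with (A.14),
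$$
\sum_{\mathbf i_S}\mathrm E\bar h_V^2\lesssim p^{(1+\lambda)(2b-m)-\lambda-\omega_--\iota}.
$$
Therefore
$$
\sum_{\mathbf i_S}\Lambda(\mathbf i_S)^2\lesssim p^{\iota+(1+\lambda)m-3\lambda+\omega_-}\le p^{\iota+m+\omega_+}.
$$

Lemma 4 and (A.10) now give

$$
\mathrm{Var}\{T(\chi)\}/\mu^2\lesssim p^{\iota+m+\omega_+-2-2\xi}=p^{-\kappa_m}.
$$

Take $r$ small relative to $\varepsilon$ and $\kappa_m$. By (A.13) and Chebyshev's inequality, $|\tilde M-M_G|=O_p(p^{-\kappa_m/2+Cr})$, uniformly on $\mathcal U$. The map $M\mapsto M(I-\tau M)^{-1}$ sends $M_G$ to $G$ and is uniformly Lipschitz on bounded sets for large $p$. This proves the proposition. □

**Proof of Proposition 3.** For $j\ge3$, take $j$ disjoint subsamples of size $\lfloor n/j\rfloor$. Let $u_j(x_i,x_l)$ be the product of the $j$ uncentered sample covariances of variables $i$ and $l$. This kernel is degenerate under $\phi$. Its mean is $\sigma_{i,l}^j$ and its second moment is at most $C_j(\sigma_{i,l}^{2j}+n^{-j})$.

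The statistic $(2p\tau^j)^{-1}\sum_{i\ne l}u_j(x_i,x_l)$ has mean $\sum_qg_q^j+o(1)$. In Lemma 4 with $m=2$, only $|S|=2$ contributes, so the variance is at most $C_jk^2(L^{-j}+p^{-1})\to0$. Both statements are uniform on $\mathcal G$.

The power sums $\sum_qg_q^j$, $j\ge3$, are continuous on $\mathcal G$. They separate its points, since $g_1=\lim_j(\sum_qg_q^j)^{1/j}$ and the later entries follow successively. By compactness, finitely many of them separate, with a fixed positive margin, all pairs of profiles at distance at least $r'$. A minimum distance fit to those power sums has the required property. □

**Proof of Theorem 2.** For each $g^0\in\mathcal G_q$ there is $m>q$ that satisfies the hypotheses of Proposition 2 and has $\kappa_m(g^0)>\kappa(g^0)-\varepsilon/2$. If $\beta<2$, take a maximizer with $m>q$, which exists by (A.4). If $\beta\ge2$, take $m$ large and use the proof of Proposition 1.

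By Proposition 2 with $\varepsilon/2$ and the continuity of $\kappa$, the point $g^0$ has an open neighborhood on which its local estimator has error at most $p^{-\kappa(g)/2+\varepsilon}$, with probability tending to one uniformly. Cover $\mathcal G_q$ by finitely many such neighborhoods. Choose $r'>0$ so that every ball of radius $r'$ centered within $2r'$ of $\mathcal G_q$ lies in one of them.

Let $\bar g$ be given by Proposition 3. Select the first neighborhood containing the $r'$-ball around $\bar g$, and let $\hat g_q$ be its local estimator. Set $\hat g_q=0$ if there is none. If $g$ is within $r'$ of $\mathcal G_q$, then with probability tending to one a neighborhood is selected and contains $g$. A union bound over the finitely many neighborhoods that contain $g$ completes the proof. □

**Proof of Corollary 1.** Part (i) follows from C1 and Theorem 1 with $\varepsilon/2$. For part (ii), note that $\mathcal G_N\subset\mathcal G_q$ for $q\le N$. The least squares property gives
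$$
\max_{q\le N}|g_q(\hat{\boldsymbol\theta})-g_q(\boldsymbol\theta)|\le2\sqrt N\max_{q\le N}|\hat g_q-g_q(\boldsymbol\theta)|.
$$
Now apply Theorem 2 and C2. □
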